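# The Exact Rate of Convergence of Energy-Parity Values in Simple Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite simple stochastic game with rational probabilities and an energy-parity objective, the value of a state increases with the initial energy $n$ towards a limit. We determine the size of the remaining gap. It is either zero for all large $n$, or equal to $(C_{n \bmod p}+o(1))\,n^d\lambda^n$, where $\lambda\in(0,1)$ is algebraic, $d\ge0$ is an integer and $C_0,\dots,C_{p-1}$ are positive constants.

For rewards in unary, one can decide which case holds, and compute $\lambda$ and $d$, in polynomial time with an NP oracle. This determines the energy needed to come $\varepsilon$-close to the limit, up to an additive constant that depends only on the game.

## 1 Introduction

**Background.** A *simple stochastic game* (SSG) is played on a finite graph whose states are controlled by Maximizer, by Minimizer or by chance. In an *energy-parity* game [10], the transitions carry integer rewards that are added to an energy level. Maximizer wins if this level stays positive forever and the play satisfies a parity condition. This models a controller that has to meet a specification without exhausting a resource.

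**Energy-parity at high energy levels.** Let $v(s,n)$ be the value of state $s$ with initial energy $n$. It increases with $n$ to a limit $g(s)$. The *gap* $\delta(s,n)=g(s)-v(s,n)$ is the part of the risk that more energy could remove.

Dantam and Mayr [13] approximate $v$ by treating the gap as negligible above a level $N$. For rewards in unary, their $N$ is $\log(1/\varepsilon)$ times a doubly exponential factor. We ask for the true size of the quantity that they discard. *Exactly how fast does the gap tend to zero, and can this rate be computed from the game?*

**Previous work.** Almost-sure energy-parity was solved for Markov decision processes (MDPs) in [19] and for SSGs in [20]. Upper bounds $\delta(s,n)=O(c^n)$ with $c<1$ were proved in [9] for games without a parity condition and in [13] for energy-parity games. Both rest on Azuma's inequality. To our knowledge, no matching lower bound was known, nor even the existence of $\lim_n\delta(s,n)^{1/n}$. Exact threshold questions about $v(s,n)$ are Positivity-hard, already for MDPs [22].

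For random walks and Markov-modulated walks, exact ruin asymptotics are the subject of Cramér–Lundberg theory [5]. Such results also exist for certain controlled insurance models [15]. For solvency games, i.e., energy MDPs with a single control state, [7, 14] study optimal strategies at high energy levels. Even there, an optimal strategy need not settle on one action.

The closest algebraic results concern iterates of a componentwise maximum [24] or minimum [8] of nonnegative matrices, where growth of order $n^d\lambda^n$ occurs, and exponential growth rates in entropy games [1, 4]. In our terms, these are models in which the energy can only decrease, so that each level is computed explicitly from the one below it.

**Our contributions.** We prove a Cramér–Lundberg theorem for all finite energy-parity SSGs with rational probabilities (Theorem 2). It needs no assumption on drift or irreducibility. Unless the gap is eventually zero, it is asymptotic to a periodic constant times $n^d\lambda^n$. For rewards in unary, $\lambda$ and $d$ can be computed in polynomial time with an NP oracle. We do not compute the constants or the period.

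There are two main obstacles. First, the optimality equation at level $n$ also refers to level $n+1$. The equations have many solutions, and which one is the gap depends on the parity condition. Second, one cannot fix strategies that are optimal for the limit $g$ and analyze the resulting Markov chain, because every such strategy can have the wrong exponent (Example 19). We instead enclose the gap between explicit sub- and supersolutions that take the parity condition into account.

## 2 Preliminaries

**Games.** An SSG $\mathcal G$ has a finite set $S$ of states, partitioned into Maximizer states, Minimizer states and random states. Every state has an outgoing edge. A random state $s$ takes its edge $s\to t$ with a rational probability $P(s,t)>0$. Let $p_{\min}$ be the least such probability, or $1$ if there is none. Edges have rewards $r(s,t)\in\mathbb Z$, and states have colors in $\mathbb N$. Strategies may use memory and randomization. *MD* means memoryless deterministic.

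**Objectives.** A play satisfies $\mathtt{EN}(n)$ if $n$ plus the total reward of each prefix, including the empty one, is positive. It satisfies $\mathtt{EPAR}$ if the least color that occurs infinitely often is even. We write
$$v(s,n)=\mathtt{val}_{\mathtt{EN}(n)\cap\mathtt{EPAR}}(s),\qquad g(s)=\lim_{n\to\infty}v(s,n),\qquad \delta(s,n)=g(s)-v(s,n).$$
Thus $\delta(s,0)=g(s)$, and $\delta(s,n)$ is nonincreasing in $n$ with limit $0$.

An edge with reward $r$, $|r|>1$, can be replaced by a path of $|r|$ edges of reward $\operatorname{sign}(r)$, through fresh states colored like its source. This preserves $v$, and it is polynomial for rewards in unary. *In all proofs we therefore assume that rewards lie in $\{-1,0,1\}$.*

**Configurations.** A *configuration* is a pair $(s,n)\in S\times\mathbb Z$, and $n$ is its *level*. The configuration graph has the edges $(s,n)\to(t,n+r(s,t))$ and inherits owners, probabilities and colors. A *positional* strategy is an MD strategy on this graph. MD strategies of the finite game are regarded as positional strategies that ignore the level.

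**End components.** Fix an MD strategy $\tau$ of one player, on a finite game or on a configuration graph. It *allows* the edges that it chooses, and all edges of the opponent and of chance. An *end component of $\tau$* is a **finite** strongly connected subgraph with at least one edge that consists of allowed edges and contains all outgoing edges of its random vertices. It is *even* or *odd* according to its least color.

Against $\tau$, the opponent can stay in an end component and almost surely visit all its vertices infinitely often. A finite bottom strongly connected component (BSCC) of the Markov chain induced by two such strategies is an end component of both.

**Remark 1.** We use the following known results.

1. In finite stochastic parity games, with real probabilities, both players have MD strategies that are optimal from every state [12].
2. We have $\delta(s,n)=O(c^n)$ for some $c<1$. For rewards in unary, $g(s)$ is a rational of polynomial size, and questions $g(s)\le q$ are in NP [13, Sections 4 and 5]. (There $g$ is the value of the objective $\mathtt{Gain}$.)
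3. Let $\mathcal G[M]$ be the finite parity game on the configurations of levels $0,\dots,M$, in which a configuration $c$ of level $0$ or $M$ moves to a winning sink with probability $v(c)$ and otherwise to a losing sink. Then every configuration $c$ has value $v(c)$ in $\mathcal G[M]$ [13, Section 6].
4. If $f:\mathbb R^q\to\mathbb R^q$ is nonexpansive in the maximum norm, then every bounded orbit of $f$ converges to a periodic orbit [23]. Its length is at most $\max_k2^k\binom qk\le3^q$ [18]. See also [2, Section 1].

## 3 The Main Result

**Theorem 2.** *Let $\mathcal G$ be a finite SSG with rational probabilities, integer rewards and a coloring, and let $s$ be a state.*

1. *Either $\delta(s,n)=0$ for all large $n$, or there are an algebraic number $\lambda\in(0,1)$, integers $d\ge0$ and $p\ge1$, and reals $C_0,\dots,C_{p-1}>0$ such that*
$$\delta(s,n)=\bigl(C_{n\bmod p}+o(1)\bigr)\,n^d\lambda^n\qquad(n\to\infty).$$
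*For rewards in $\{-1,0,1\}$ one can take $p\le3^{|S|}$.*
2. *For rewards in unary, one can decide which case holds, and compute $\lambda$ and $d$, in polynomial time with an NP oracle. Here $\lambda$ is given by its minimal polynomial and an isolating interval.*

**Corollary 3.** *In the second case, the least $n$ with $\delta(s,n)\le\varepsilon$ is*
$$\frac{\ln(1/\varepsilon)+d\,\ln\ln(1/\varepsilon)}{\ln(1/\lambda)}+O(1)\qquad(\varepsilon\to0),$$
*where the constant in $O(1)$ depends on $\mathcal G$.*

*Proof.* Let $n_\varepsilon$ be the fraction, rounded to an integer. For each fixed $k\in\mathbb Z$ and all small $\varepsilon$, the ratio $\delta(s,n_\varepsilon+k)/(\varepsilon\lambda^k)$ lies between two positive constants that do not depend on $k$. Apply this with a large positive and a large negative $k$, and use that $\delta$ is monotone. ∎

The proof of Theorem 2 has five steps.

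1. We derive local equations for $\delta$ and prove two comparison principles. Parity enters as a condition on end components (Section 4).
2. We solve a finite-dimensional problem for functions of the form $y_sz^n$. This yields the exponent $\lambda$ (Section 5).
3. As $z$ decreases to $\lambda$, the solution $y$ is a rational function of $z$. We turn its Laurent expansion into functions $\lambda^n\cdot\text{polynomial}(n)$ that bound $\delta$ on both sides. The order of the pole is $d$ (Section 6).
4. At states with $d=0$, the normalized gap evolves almost nonexpansively and is therefore asymptotically periodic. We use these periodic limits as boundary values in step 3 and obtain the constants at all other states (Section 7).
5. The objects in steps 2 and 3 have polynomial size and can be verified efficiently (Section 8).

## 4 Comparing the Gap with Sub- and Supersolutions

By Remark 1(3), for $n\ge1$ the number $v(s,n)$ is the maximum, minimum or expectation of $v$ over the successors of $(s,n)$, according to the owner of $s$. Letting $n\to\infty$ shows that $g$ satisfies the same equations on $S$.

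If $g=0$ everywhere then there is nothing to prove. Otherwise, let $\gamma$ be the least positive number of the form $g(s)$ or $|g(s)-g(t)|$. Choose $N_0\ge1$ with $\delta(s,N_0)<\gamma$ for all $s$, and put
$$\mathcal R=\{(s,n)\mid n\ge1,\ \delta(s,n)<\gamma\}.$$
This set contains all configurations of level at least $N_0$.

We derive a game $\mathcal H$ from $\mathcal G$. Every state with $g(s)=0$ becomes a *sink*, i.e., a random state of color $0$ whose only edge is a loop of reward $0$. At all other states of the two players, we delete the edges $s\to t$ with $g(t)\ne g(s)$. Every state keeps an edge.

In the next definition, note that Maximizer wants the gap to be *small*.

**Definition 4.** Let $Q$ be a set of configurations of a game, $w$ a real function on $Q$ and its successors, and $\sigma$ a positional Maximizer strategy. The pair $(w,\sigma)$ is a *supersolution on $Q$* if the following hold.

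- **(S1)** For random $c\in Q$, $w(c)$ is at least the expectation of $w$ at the next configuration. For all other $c\in Q$, we have $w(c)\ge w(c')$ for every edge $c\to c'$ that $\sigma$ allows.
- **(S2)** $\sigma$ has no odd end component inside $Q$.

For a positional Minimizer strategy $\pi$, a *subsolution* $(w,\pi)$ is defined in the same way, with the inequalities reversed and with "even" in place of "odd". A strategy that satisfies its version of (S2) is *sound* on $Q$.

Both notions are preserved by shrinking $Q$, by multiplying $w$ by a positive constant, and by shifting all levels.

**Lemma 5.** *There are positional strategies $\sigma^*,\pi^*$ in $\mathcal H$ such that*

1. *$(\delta,\sigma^*)$ is a supersolution on $\mathcal R$;*
2. *$(\delta,\pi^*)$ is a subsolution on $\{(s,n)\mid n>N_0,\ \delta(s,n)>0\}$;*
3. *for $n>N_0$, $\delta(s,n)$ is the minimum (at Maximizer states), maximum (at Minimizer states) or expectation (at random states) of $\delta$ over the successors in $\mathcal H$, and $\sigma^*$ attains the minimum.*

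*Proof.* Let $\sigma_M,\pi_M$ be optimal MD strategies in $\mathcal G[M]$. Consider $c=(s,n)$ with $1\le n<M$. If $s$ is random in $\mathcal H$, then $\delta(c)$ equals the expectation of $\delta$ at the next configuration.

Let $s$ be a Maximizer state of $\mathcal H$. Every edge $c\to c'$ of $\mathcal H$ has $v(c)\ge v(c')$ and preserves $g$, so $\delta(c)\le\delta(c')$. The successor $c'=(t,n')$ chosen by $\sigma_M$ has $v(c')=v(c)$ and $g(t)\le g(s)$. Hence $\delta(c)=\delta(c')+g(s)-g(t)$. If $c\in\mathcal R$, this forces $g(t)=g(s)$. So the edge belongs to $\mathcal H$, and $\delta(c')=\delta(c)$.

Let $s$ be a Minimizer state of $\mathcal H$. Every edge of $\mathcal H$ from $c$ has $\delta(c)\ge\delta(c')$. The successor chosen by $\pi_M$ has $\delta(c')=\delta(c)+g(t)-g(s)$ with $g(t)\ge g(s)$. If $n>N_0$ then $\delta(c')<\gamma$, which forces $g(t)=g(s)$ and $\delta(c')=\delta(c)$.

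An end component in $\mathcal H$ that contains a sink is a single even configuration with $\delta=0$. Any other end component within levels $1,\dots,M-1$ is also one in $\mathcal G[M]$, and has $g\ge\gamma$. On an odd end component of $\sigma_M$, optimality gives $v=0$, so $\delta\ge\gamma$. On an even end component of $\pi_M$, it gives $v=1$, so $\delta=0$.

Thus all claims hold below level $M$, if we use arbitrary edges of $\mathcal H$ where no claim is made. By a diagonal argument, $(\sigma_M,\pi_M)$ converges pointwise along a subsequence. The limit satisfies all claims, because each inequality and each end component involves only finitely many configurations. ∎

A set $D\subseteq S$ is a *trap* if, in $\mathcal H$, all edges from its Minimizer and random states stay in $D$, and each of its Maximizer states has an edge into $D$. The game $\mathcal H|D$ is the restriction of $\mathcal H$ to $D$. All intervals of levels below are intervals of integers.

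**Lemma 6 (Lower comparison).** *Let $D$ be a trap, $N\ge0$, and $w:D\times[N,\infty)\to\mathbb R_{\ge0}$ with $w(s,n)\to0$ as $n\to\infty$. Let $Q=\{c\mid w(c)>\delta(c)\}$. Suppose that*

- *$Q\subseteq\mathcal R$, and $Q$ contains no configuration of level $N$;*
- *$\sigma^*$ does not leave $D$ from a configuration in $Q$;*
- *$(w,\pi)$ is a subsolution on $Q$ in $\mathcal H|D$, for some $\pi$.*

*Then $Q=\emptyset$, i.e., $w\le\delta$.*

*Proof.* Otherwise $w-\delta$ attains a positive maximum, and the set $Q^*\subseteq Q$ where it does so is finite. In the Markov chain induced by $\sigma^*$ and $\pi$, the value of $w-\delta$ at any $c\in Q^*$ is at most its expectation at the next configuration. So all successors of $c$ in this chain lie in $Q^*$. Hence $Q^*$ contains a BSCC. This BSCC is even because $\sigma^*$ is sound, and odd because $\pi$ is sound, a contradiction. ∎

The upper comparison tolerates an error of lower exponential order outside $Q$.

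**Lemma 7 (Upper comparison).** *Let $D$ be a trap, $A\subseteq D$, $N\ge N_0$ and $Q=A\times(N,\infty)$. Let $w:D\times[N,\infty)\to\mathbb R_{\ge0}$, and let $(w,\sigma)$ be a supersolution on $Q$ in $\mathcal H|D$. Suppose that, for some $0<\mu<\lambda<1$, $\kappa>0$ and $C\ge0$,*
$$w(s,n)\ge\kappa\lambda^n\ \text{ on }Q,\qquad \delta(s,n)\le w(s,n)+C\mu^n\ \text{ on }(D\times[N,\infty))\setminus Q.$$
*Then on $Q$ we have*
$$\delta\le\Bigl(1+\frac{C\,(\mu/\lambda)^N}{\kappa(\lambda-\mu)}\Bigr)\,w.$$

*Proof.* Let $c_0\in Q$ with $\delta(c_0)>0$, and let $M$ exceed its level. Run the Markov chain $c_0,c_1,\dots$ induced by $\sigma$ and $\pi^*$. Let $T$ be the first time at which it leaves the finite set $\{(s,n)\in Q\mid n<M,\ \delta(s,n)>0\}$. Both strategies are sound on this set, so it contains no BSCC. Hence $T$ is almost surely finite, and optional stopping gives
$$\delta(c_0)\le\mathbb E\,\delta(c_T),\qquad \mathbb E\,w(c_T)\le w(c_0).$$

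If $c_T$ has level $n$, then $w(c_{T-1})\ge\kappa\lambda^{n+1}$. By the maximal inequality for nonnegative supermartingales, this has probability at most $w(c_0)/(\kappa\lambda^{n+1})$. The configuration $c_T$ has gap $0$, or has level $M$, or lies outside $Q$. Therefore
$$\delta(c_0)\le w(c_0)+\sum_{n\ge N}C\mu^n\frac{w(c_0)}{\kappa\lambda^{n+1}}+\max_s\delta(s,M).$$
Sum the series and let $M\to\infty$. ∎

## 5 Finding the Exponent $\lambda$

### 5.1 A finite-dimensional obstacle problem

Let $\mathcal J$ be any finite SSG with state set $V$, rewards in $\{-1,0,1\}$ and colors. For $z\in(0,1)$ and $y\in\mathbb R^V$, put $y^{[z]}(s,n)=y_sz^n$. For an MD strategy $\sigma$ and $A\subseteq V$, condition (S1) for $y^{[z]}$ on $A\times\mathbb Z$ is the finite linear system
$$\begin{aligned}y_s&\ge\textstyle\sum_tP(s,t)\,z^{r(s,t)}y_t&&\text{for random }s\in A,\\ y_s&\ge z^{r(s,t)}y_t&&\text{for other }s\in A\text{ and edges }s\to t\text{ allowed by }\sigma.\end{aligned}\tag{1}$$
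Soundness of $\sigma$ on $A\times\mathbb Z$ depends neither on $y$ nor on $z$.

Call an edge *flat* if $y_s=z^{r(s,t)}y_t$. We will use the following observation repeatedly.

> **(F)** If $y^{[z]}$ satisfies (S1), or its reverse, on an end component of the strategy concerned, then all edges of this component are flat.

Indeed, the set of vertices of the component where $y^{[z]}$ is minimal (for the reverse, maximal) is closed under the edges of the component. So $y^{[z]}$ is constant on the component.

Fix *obstacles* $\ell\in[0,\infty)^V$ and $h\in[0,\infty]^V$ with $\ell\le h$. For every $A\subseteq V$ and every MD strategy $\sigma$ that is sound on $A\times\mathbb Z$, define the polyhedron
$$Y(A,\sigma)=\{y\in\mathbb R^V\mid \ell\le y\le h,\ \ y_s=h_s\text{ for }s\notin A,\ \ y\text{ satisfies (1)}\}.$$

The next lemma gives a vector that is a supersolution where it is below $h$ and a subsolution where it is above $\ell$. Its second step adapts the use of qualitative subgames in strategy improvement for stochastic parity games [11].

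**Lemma 8.** *Suppose that some $Y(A,\sigma)$ is nonempty. Then there are a vertex $y$ of one of these polyhedra and an MD strategy $\pi$ such that $(y^{[z]},\pi)$ is a subsolution on $B\times\mathbb Z$, where $B=\{s\mid y_s>\ell_s\}$.*

*Proof.* There are finitely many polyhedra, and all lie in the nonnegative orthant. So the minimum of $\sum_sy_s$ over their union is attained at a vertex $y$ of some $Y(A,\sigma)$.

*Step 1: the inequalities.* Let $m_s$ be the minimum, maximum or expectation of $z^{r(s,t)}y_t$ over the edges $s\to t$, for Maximizer, Minimizer and random states $s$, respectively. We claim that $y_s\le m_s$ on $B$.

Suppose that $y_s>m_s$ for some $s\in B$. Put $A'=A\cup\{s\}$. Let $\sigma'$ agree with $\sigma$, except that it chooses an edge attaining $m_s$ if $s$ is a Maximizer state. Then $y$ satisfies (1) for $(A',\sigma')$, strictly at $s$. By (F), no end component of $\sigma'$ in $A'\times\mathbb Z$ involves the state $s$. So $\sigma'$ is sound on $A'\times\mathbb Z$. Decreasing $y_s$ slightly gives a point of $Y(A',\sigma')$, contradicting minimality.

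*Step 2: soundness.* Build a parity game $\mathcal J'$ on $B\cup\{\bot\}$, where $\bot$ is absorbing and odd. First delete every Minimizer edge with $z^{r(s,t)}y_t<y_s$. By Step 1, every state keeps an edge. Then redirect to $\bot$ every remaining edge that is not flat or leaves $B$.

Let $\hat\sigma,\pi$ be optimal MD strategies in $\mathcal J'$. We read them as choices of the original edges and extend them arbitrarily outside $B$. By Step 1, $y^{[z]}$ satisfies the reverse of (S1) for $\pi$ on $B\times\mathbb Z$.

Suppose that $\pi$ has an even end component in $B\times\mathbb Z$. By (F), it projects to an even end component of $\pi$ in $\mathcal J'$. So the set $W\subseteq B$ of states of value $1$ in $\mathcal J'$ is nonempty. All edges of $\mathcal J'$ from $W$ that $\hat\sigma$ allows stay in $W$. In $\mathcal J$, this means that every edge from $W$ that $\hat\sigma$ allows is
$$\text{flat with target in }W,\quad\text{or}\quad\text{a Minimizer edge with }z^{r(s,t)}y_t<y_s.\tag{2}$$

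Let $A'=A\cup W$, and let $\sigma'$ be $\hat\sigma$ on $W$ and $\sigma$ elsewhere. By (2), $y$ satisfies (1) for $(A',\sigma')$. Consider an end component of $\sigma'$ in $A'\times\mathbb Z$. Its edges are flat by (F).

- If it meets $W\times\mathbb Z$, then by (2) it lies inside $W\times\mathbb Z$. It projects to an end component of $\hat\sigma$ in $\mathcal J'$ whose states have value $1$, so it is even.
- Otherwise it is an end component of $\sigma$ in $A\times\mathbb Z$, and again it is even.

Thus $\sigma'$ is sound on $A'\times\mathbb Z$. Now multiply $y$ on $W$ by $1-\eta$, for a small $\eta>0$. The result is still at least $\ell$, since $W\subseteq B$. It satisfies (1) on $W$ by (2), and on $A\setminus W$ because only right-hand sides have decreased. So it lies in $Y(A',\sigma')$. Since $y>0$ on $W$, this contradicts minimality. ∎

### 5.2 Certificates for the exponent

A *$z$-certificate* for a trap $D$ is a vector $y\in(0,\infty)^D$ together with an MD strategy $\sigma$ such that $(y^{[z]},\sigma)$ is a supersolution on $D\times\mathbb Z$ in $\mathcal H|D$.

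Scale $y^{[z]}$ so that it is at least $1$ on level $N_0$, and apply Lemma 7 with $A=D$ and $C=0$. This shows that
$$\text{if }D\text{ has a }z\text{-certificate, then }\delta(s,n)=O(z^n)\text{ for all }s\in D.\tag{3}$$
By Jensen's inequality, raising a positive supersolution to a power $\alpha\in(0,1]$ gives a supersolution. So a trap with a $z$-certificate has a $z'$-certificate for every $z'\in[z,1)$.

For $z\in(0,1)$, let
$$D(z)=\{s\mid\liminf_n\delta(s,n)/z^n=0\}.$$
The following lemma is an alternative of Collatz–Wielandt type; compare [1].

**Lemma 9.** *If $D(z)\ne\emptyset$, then $D(z)$ is a trap and has a $z'$-certificate for some $z'<z$.*

*Proof.* Write $D=D(z)$. By Lemma 5(3), every edge $s\to t$ from a Minimizer or random state satisfies $\delta(t,n+r(s,t))\le\delta(s,n)/p_{\min}$ for $n>N_0$. At a Maximizer state, some successor has the same gap, and along any infinite sequence of levels one such edge recurs infinitely often. Hence $D$ is a trap.

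For large $k$, apply Lemma 8 to $\mathcal H|D$ with parameter $z_k=z-1/k$ and constant obstacles $\ell=1/k$ and $h=1$. The hypothesis holds with $A=\emptyset$. We obtain $y^k$ and $\pi^k$. If $y^k<1$ everywhere for some $k$, then the corresponding set $A$ is $D$, and we have a $z_k$-certificate.

Otherwise, pass to a subsequence on which $\pi^k=\pi$ is constant and $y^k\to x$. Then $\max_sx_s=1$. Let $B=\{s\mid x_s>0\}$. For large $k$ we have $y^k>1/k$ on $B$. Hence $(x^{[z]},\pi)$ is a subsolution on $B\times\mathbb Z$. A sink forms an even end component, so $B$ contains no sink, and $g\ge\gamma$ on $B$.

Choose $\kappa\in(0,\gamma]$ such that $\delta(t,n+1)\ge\kappa z^n$ for all $t\notin D$ and $n\ge0$. This is possible by the definition of $D$ and the monotonicity of $\delta$. We check the hypotheses of Lemma 6 for $N=0$ and $w=\kappa x^{[z]}$.

Suppose that $w(s,n)>\delta(s,n)$. Then $s\in B$ and $\delta(s,n)<\kappa z^n\le\gamma$. Since $\delta(s,0)\ge\gamma$, we have $n\ge1$, so $(s,n)\in\mathcal R$. If $s$ is a Maximizer state, the successor chosen by $\sigma^*$ has gap less than $\kappa z^n$ and level at most $n+1$, so its state is in $D$.

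Lemma 6 now gives $\delta(s,n)\ge\kappa x_sz^n$ for all $s\in D$ and $n\ge0$. This contradicts $\emptyset\ne B\subseteq D(z)$. ∎

Define the *exponent* of $s$ as $\lambda_s=\liminf_n\delta(s,n)^{1/n}$. By Remark 1(2), $\lambda_s<1$.

**Lemma 10.**

1. *For $z\in(0,1)$ we have $D(z)=\{s\mid\lambda_s<z\}$. If this set is nonempty, it has a $z$-certificate.*
2. *We have $\delta(s,n)=O(z^n)$ for every $z>\lambda_s$. If $\lambda_s>0$, then $\inf_{n\ge0}\delta(s,n)/\lambda_s^n>0$.*
3. *If $\lambda_s=0$, then $\delta(s,n)=0$ for all $n\ge N_0+|S|$.*
4. *$\lambda_s$ is a root of a nonzero integer polynomial whose degree and coefficient lengths are polynomial in $|\mathcal G|$.*

*Proof.* Towards Items 1 and 2, $\lambda_s<z$ clearly implies $s\in D(z)$. The converse follows from Lemma 9 and (3), as do the certificate and the upper bound. For $\lambda_s>0$ we get $s\notin D(\lambda_s)$. Together with monotonicity, this gives the lower bound.

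Towards Item 3, take $0<z<p_{\min}^{|S|}$ and a $z$-certificate $(y,\sigma)$ for $D(z)$, which contains $s$. Every allowed edge $t\to t'$ satisfies $y_t\ge p_{\min}z^{r(t,t')}y_{t'}$. An allowed simple cycle of negative total reward would give $1\ge p_{\min}^{|S|}/z$, so there is none.

Let $-\varphi(t)$ be the least total reward of an allowed path from $t$, including the empty path. Then $0\le\varphi(t)<|S|$. For every $\zeta\in(0,1)$, the function $w(t,n)=\zeta^{\,n-N_0-\varphi(t)}$ does not increase along allowed edges and is at least $1$ on level $N_0$. Lemma 7 with $C=0$ gives $\delta\le w$ above that level. Let $\zeta\to0$.

Towards Item 4, we may assume that $\lambda=\lambda_s>0$. Let $D=\{t\mid\lambda_t\le\lambda\}$. By Item 1, $D$ has $z_k$-certificates for a sequence $z_k\downarrow\lambda$. We may take each certificate to be a vertex of the polyhedron defined by $y\ge1$ and (1). On a subsequence, the strategy $\sigma$ and the $|D|$ constraints that determine the vertex are the same for all $k$.

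Multiply the constraints by $z$ and clear denominators. By Cramer's rule, the selected equations have a solution $y(z)$ that is a rational function of $z$. The slack of the $i$-th constraint is $\Delta_i(z)/\Delta(z)$, for integer polynomials $\Delta_i$ and $\Delta\ne0$ of polynomial degree and coefficient length.

If none of the nonzero polynomials among these vanished at $\lambda$, then all slacks would keep their signs in a neighborhood of $\lambda$. So $(y(z),\sigma)$ would be a $z$-certificate for some $z<\lambda$, which contradicts (3). ∎

## 6 Finding the Degree $d$

In this section and the next, fix an exponent $\lambda>0$ and put
$$K=\{s\mid\lambda_s=\lambda\},\qquad K_<=\{s\mid\lambda_s<\lambda\},\qquad D=K\cup K_<.$$
By Lemma 10, $D$ is a trap that has a $z$-certificate for all $z$ slightly above $\lambda$. Moreover, there are $\mu\in(0,\lambda)$ and $C\ge0$ with
$$\delta(t,n)\le C\mu^n\qquad(t\in K_<,\ n\ge0).\tag{4}$$
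From now on, Lemma 7 is always used with these $\lambda$, $\mu$ and $C$.

Above level $N_0$, the moves of $\sigma^*$ preserve the gap, and states outside $D$ have exponents larger than $\lambda$. So there is $N_1\ge N_0$ such that $\sigma^*$ does not leave $D$ from levels above $N_1$.

The next lemma constructs explicit sub- and supersolutions. The use of Laurent expansions is borrowed from sensitive discount optimality [21] and from Kohlberg's invariant half-lines [17]. The parameters $p$, $F$ and $\beta$ are needed in Section 7.

**Lemma 11.** *Let $p\ge1$, $F\subseteq K$ and $\beta:K\times\mathbb Z_p\to(0,\infty)$. There are real polynomials $U_{s,j}$ for $(s,j)\in D\times\mathbb Z_p$, an integer $n_0$, a set $B\subseteq(K\setminus F)\times\mathbb Z_p$, and positional strategies $\sigma,\pi$ in $\mathcal H|D$ with the following properties. For $a\in\mathbb Z$, write*
$$u_a(s,n)=\lambda^n\,U_{s,\,n\bmod p}(n+a).$$

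1. *For $s\in K_<$ we have $U_{s,j}=0$. For $s\in K$ we have $U_{s,j}(x)\ge\beta(s,j)$ for all $x\ge n_0$, and $U_{s,j}$ is the constant $\beta(s,j)$ if $(s,j)\notin B$.*
2. *$(u_a,\sigma)$ is a supersolution on $\{(s,n)\mid s\in K\setminus F,\ n+a>n_0\}$.*
3. *$(u_a,\pi)$ is a subsolution on $\{(s,n)\mid(s,n\bmod p)\in B,\ n+a>n_0\}$.*

*Proof.* Let $\mathcal J$ be the product of $\mathcal H|D$ with $\mathbb Z_p$, with edges $(s,j)\to(t,j+r(s,t))$. Its configuration graph splits into $p$ copies of that of $\mathcal H|D$, one for each residue of $n-j$. So certificates for $D$ lift to $\mathcal J$. Conversely, MD strategies in $\mathcal J$ give positional strategies in $\mathcal H|D$ via the copy $n\equiv j$, and soundness is preserved.

Choose the obstacles
$$\ell=h=0\ \text{ over }K_<,\qquad \ell=h=\beta\ \text{ over }F,\qquad \ell=\beta,\ h=\infty\ \text{ over }K\setminus F.$$
For $z$ slightly above $\lambda$, take a $z$-certificate, scale it to be at least $\ell$, and lower it to $h$ over $K_<\cup F$. The result lies in a polyhedron $Y(A,\sigma)$ with $A=(K\setminus F)\times\mathbb Z_p$. So Lemma 8 applies.

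Apply it along a sequence $z_k\downarrow\lambda$. On a subsequence, $A,\sigma,B,\pi$ and the linear system that determines the vertex do not depend on $k$. The obstacles force $B\subseteq(K\setminus F)\times\mathbb Z_p\subseteq A$. By Cramer's rule, the vertices are the values $y(z_k)$ of a single vector $y(z)$ of rational functions.

Substitute $z=\lambda e^\xi$. For a function $f(\xi)=\sum_if_i\xi^i$ that is meromorphic at $0$, define the polynomial
$$\widehat f(x)=\sum_{i\ge0}f_{-i}\,\frac{x^i}{i!}.$$
It is the constant term of $f(\xi)e^{x\xi}$. This transform is linear, fixes constants, and has two further properties.

- The transform of $e^{r\xi}f(\xi)$ is $\widehat f(x+r)$.
- If $f\ge0$ along a sequence $\xi_k\downarrow0$, then $\widehat f(x)\ge0$ for all large $x$. Indeed, either $\widehat f=0$, or its leading coefficient has the sign of the lowest nonzero coefficient of $f$, which is positive.

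Let $U_{s,j}$ be the transform of $y_{s,j}(\lambda e^\xi)$. Then the transform of $z^ry_{t,j+r}$ is $\lambda^rU_{t,j+r}(x+r)$.

At all $z_k$, the vector $y$ satisfies finitely many linear conditions: $y\ge\ell$, the equations $y=\ell$ outside $B$, the inequalities (1) for $\sigma$ on $A$, and their reverses for $\pi$ on $B$. Their transforms therefore hold for all $x\ge n_0$, for some $n_0$. The first two give Item 1. Putting $x=n+a$ in the others and multiplying by $\lambda^n$ gives the inequalities in Items 2 and 3. Soundness is inherited from $\mathcal J$. ∎

**Lemma 12.** *Let $U_s$ be polynomials as in Lemma 11 for $p=1$, $F=\emptyset$ and $\beta=1$. For $s\in K$, let $d_s=\deg U_s$. Then $\delta(s,n)=\Theta(n^{d_s}\lambda^n)$.*

*Proof.* Let $N=\max(N_1,n_0)$. For the upper bound, take $\alpha\ge1$ with $\delta\le\alpha u_0$ on $K\times\{N\}$. By (4), Lemma 7 applies with $A=K$ and $w=\alpha u_0$.

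For the lower bound, Lemma 10(2) gives $\kappa>0$ such that $\kappa\lambda^n\le\delta(s,n)$ for all $s\in K$ and $n\ge0$, and $\kappa u_0\le\delta$ on $K\times\{N\}$. By Lemma 11(1), within $D\times[N,\infty)$ the inequality $\kappa u_0>\delta$ can then hold only above level $N$ and at states in $B$. Lemma 6 gives $\kappa u_0\le\delta$. ∎

## 7 Finding the Constants

Split $K$ into $K_0=\{s\in K\mid d_s=0\}$ and $K_1=K\setminus K_0$.

### 7.1 States of degree zero

**Lemma 13.** *There is $p\le3^{|S|}$ such that, for every $s\in K_0$, the sequence $\delta(s,n)/\lambda^n$ has a positive limit along each residue class modulo $p$.*

*Proof.* If $K_0$ is empty, take $p=1$. Otherwise let $D_0=K_0\cup K_<$. The ratio $\delta(s,n)/\lambda^n$ is bounded for $s\in D_0$ and tends to infinity for all other states. By Lemma 5(3), $D_0$ is a trap, and there is $N_2\ge N_0$ such that $\sigma^*$ does not leave $D_0$ from levels above $N_2$.

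Choose $\kappa_1,\kappa_2>0$ with $\kappa_1\lambda^n\le\delta(s,n)\le\kappa_2\lambda^n$ for $s\in K_0$ and $n\ge0$. The vectors $x_n=\bigl(\ln(\delta(s,n)/\lambda^n)\bigr)_{s\in K_0}$ form a bounded sequence.

We compare $\delta$ with a shifted copy of itself. Let $m,n\ge N_2$ and $\alpha=\max_{s\in K_0}\delta(s,n)/\delta(s,m)$. Define
$$w(s,n+k)=\alpha\,\delta(s,m+k)\qquad(s\in D_0,\ k\ge0).$$
With the correspondingly shifted $\sigma^*$, this is a supersolution on $K_0\times(n,\infty)$ in $\mathcal H|D_0$. We have $\delta\le w$ on $K_0\times\{n\}$, and $w(s,i)\ge(\kappa_1^2/\kappa_2)\lambda^i$ for $s\in K_0$ and $i\ge n$.

Put $\theta=\mu/\lambda$. Lemma 7 and (4) give $\delta(s,n+k)\le(1+C'\theta^n)\,\alpha\,\delta(s,m+k)$ for $s\in K_0$, where $C'$ does not depend on $m,n,k$. Take logarithms, and also exchange $m$ and $n$. In the maximum norm, this yields
$$\|x_{n+k}-x_{m+k}\|\le\|x_n-x_m\|+C'\theta^{\min(m,n)}\qquad(m,n\ge N_2,\ k\ge0).\tag{5}$$

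Let $\Omega$ be the compact set of limit points of $(x_n)$. Suppose that $x_{n_i}\to\omega$ with $n_i\to\infty$. By (5), $x_{n_i+1}$ converges to a point $f(\omega)\in\Omega$ that depends only on $\omega$, and the map $f:\Omega\to\Omega$ is nonexpansive. Putting $m=n_i$ in (5) and passing to the limit gives
$$\|x_{n+k}-f^k(\omega)\|\le\|x_n-\omega\|+C'\theta^n\qquad(\omega\in\Omega,\ n\ge N_2,\ k\ge0).\tag{6}$$

Each coordinate of $f$ is $1$-Lipschitz, so $f$ extends to a nonexpansive map on $\mathbb R^{K_0}$. Since $\Omega$ is compact and invariant, Remark 1(4) gives a point $\omega\in\Omega$ with $f^p(\omega)=\omega$ for some $p\le3^{|S|}$.

Choose $n_i\to\infty$, all congruent modulo $p$, with $x_{n_i}\to\omega$. By (6), $\sup_k\|x_{n_i+k}-f^k(\omega)\|\to0$. So $(x_n)$ converges along each residue class modulo $p$. ∎

### 7.2 States of positive degree

The free parameter $a$ in Lemma 11 now becomes important. Changing $a$ lets us fit $u_a$ to the gap at a given level. It affects neither the values over $F$ nor the leading terms.

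**Lemma 14.** *Let $p$ be as in Lemma 13. For every $s\in K_1$, the sequence $\delta(s,n)/(n^{d_s}\lambda^n)$ has a positive limit along each residue class modulo $p$.*

*Proof.* For $s\in K_0$, let $\beta(s,j)$ be the limit from Lemma 13 along $n\equiv j$. For $s\in K_1$, let $\beta(s,j)=1$. Apply Lemma 11 with $F=K_0$.

First let $N=\max(N_1,n_0)$. For large $\alpha$ we have $\delta\le\alpha u_0$ on $K\times\{N\}$ and on $K_0\times[N,\infty)$. Lemma 7 with $A=K_1$ gives $\delta=O(u_0)$ on $K_1$. Since $\delta(s,n)/\lambda^n\to\infty$ for $s\in K_1$, every polynomial $U_{s,j}$ with $s\in K_1$ tends to infinity.

Now let $\eta\in(0,1)$. Choose a new $N\ge N_1$ so large that $C(\mu/\lambda)^N\le\eta(\lambda-\mu)$ and, for all $n\ge N$,
$$\begin{aligned}(1-\eta)\,\beta(s,n\bmod p)\ \le\ \delta(s,n)/\lambda^n\ &\le\ (1+\eta)\,\beta(s,n\bmod p)&&(s\in K_0),\\ \delta(s,n)/\lambda^n\ &\ge\ \max_jU_{s,j}(n_0)&&(s\in K_1).\end{aligned}\tag{7}$$

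For the upper bound, take $a\ge n_0-N$ so large that $u_a\ge\delta$ on $K_1\times\{N\}$. This is possible because the polynomials tend to infinity. By (4) and (7), Lemma 7 applies with $A=K_1$, $w=(1+\eta)u_a$ and $\kappa=1$. It gives $\delta\le(1+\eta)^2u_a$ on $K_1\times(N,\infty)$.

For the lower bound, let $a'=n_0-N$ and $w=(1-\eta)u_{a'}$ on $D\times[N,\infty)$. By (7) and Lemma 11(1), we have $w\le\delta$ on level $N$ and at every $(s,n)$ with $(s,n\bmod p)\notin B$. Lemma 6 gives $w\le\delta$.

For fixed $a$ and $s\in K_1$, the ratio $u_a(s,n)/u_0(s,n)$ tends to $1$, and the same holds for $a'$. Since $\eta$ was arbitrary, $\delta(s,n)/u_0(s,n)\to1$. By Lemma 12, every $U_{s,j}$ has degree $d_s$. Its leading coefficient is the required limit. ∎

## 8 Computing $\lambda$ and $d$

**Lemma 15.** *For rewards in unary, all exponents $\lambda_s$, and the degrees $d_s$ of states with $\lambda_s>0$, can be computed in polynomial time with an NP oracle.*

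*Proof.* By Remark 1(2), binary search computes $g$, and hence $\mathcal H$.

*Checking soundness.* Suppose that $y$ is positive on $A$ and satisfies (1) for an MD strategy $\sigma$. Then $\sigma$ is sound on $A\times\mathbb Z$ if and only if, in the finite game, it has no odd end component in $A$ that consists of flat edges. One direction follows from (F) by projection. For the other, every cycle of flat edges in $A$ has total reward $0$, because $y>0$ and $z\ne1$. So a flat end component lifts to a finite end component of the configuration graph.

The usual end component decomposition decides this condition in polynomial time. The same test works for Minimizer, with "even" in place of "odd".

*The exponents.* For rational $z\in(0,1)$, ask whether some trap containing $s$ has a $z$-certificate. This question is in NP: guess the trap, the strategy, and a vertex of the polyhedron defined by $y\ge1$ and (1), and then test soundness. The answer is yes for $z>\lambda_s$ by Lemma 10(1), and no for $z<\lambda_s$ by (3).

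Binary search thus gives any polynomial number of bits of $\lambda_s$. The minimal polynomial of an algebraic number can be recovered in polynomial time from a number of bits that is polynomial in bounds on its degree and coefficient length [16]. Lemma 10(4) provides such bounds.

*The degrees.* For each positive exponent $\lambda$, we now know $K$ and $D$. Guess the data $A,\sigma,B,\pi$ and the linear system from the proof of Lemma 11, for $p=1$, $F=\emptyset$ and $\beta=1$. Solve the system over $\mathbb Q(z)$.

Verify that the linear conditions used in that proof hold for all $z$ slightly above $\lambda$. This amounts to finding the first nonvanishing derivative of certain polynomials at $\lambda$, and its sign, which takes polynomial time [6]. Verify that $B\subseteq K$, that $\sigma$ is sound on $K\times\mathbb Z$, and that $\pi$ is sound on $B\times\mathbb Z$. The test above applies since $y\ge1$ on $K$. For $z$ slightly above $\lambda$, an edge is flat exactly if its equation holds identically in $z$.

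A valid guess exists and can be found by prefix search with the oracle. Every valid guess yields polynomials as in Lemma 11. By Lemma 12 and the definition of the transform, $d_s$ is the order of the pole of $y_s(z)$ at $\lambda$, or $0$ if there is no pole. ∎

*Proof of Theorem 2.* Towards Item 1, if $\lambda_s=0$ then the gap is eventually zero by Lemma 10(3). Otherwise $\lambda=\lambda_s$ lies in $(0,1)$ and is algebraic by Lemma 10(4). Lemmas 13 and 14 give the asymptotic formula with $d=d_s$, and the bound on $p$. Item 2 is Lemma 15. ∎

Every feature of the formula occurs, already in Markov chains. In Examples 16–18 all colors are even and $g=1$. Parallel edges abbreviate paths through fresh states.

**Example 16 (Irrational exponent).** A random state loops with reward $+2$ or $-1$, each with probability $1/2$. Its gap is $\lambda^n$, where $2\lambda=1+\lambda^3$ and $0<\lambda<1$. So $\lambda=(\sqrt5-1)/2$.

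**Example 17 (Every degree).** Let $s_0$ loop with reward $+1$ with probability $2/3$, and with reward $-1$ otherwise. Then $\delta(s_0,n)=2^{-n}$. For $i\ge1$, let $s_i$ either loop with reward $-1$ or move to $s_{i-1}$ with reward $0$, each with probability $1/2$. The numbers $b_i(n)=2^n\delta(s_i,n)$ satisfy $b_i(n)=b_i(n-1)+b_{i-1}(n)/2$. Hence $\delta(s_d,n)\sim n^d2^{-n}/(2^dd!)$.

**Example 18 (Superpolynomial period).** Let $q_1,\dots,q_k$ be the first $k$ primes. The state $s$ moves, with reward $0$, to one of $k$ walks, chosen uniformly. The $i$-th walk has steps $\pm q_i$, and its step up is $2^{q_i}$ times as likely as its step down. Then
$$2^n\delta(s,n)=\frac1k\sum_i2^{\,n-q_i\lceil n/q_i\rceil}.$$
This equals $1$ exactly if every $q_i$ divides $n$. So the least period is $\prod_iq_i$, while the game has size polynomial in $k$.

The last example illustrates the two obstacles named in the introduction.

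**Example 19.** A Maximizer state $s$ has two edges of reward $0$. One leads to the even state $s_0$ of Example 17. The other leads to a random state that returns to $s$ with reward $+1$ with probability $3/4$, and with reward $-1$ otherwise. Both $s$ and this random state are odd.

Every strategy runs out of energy with probability at least $3^{-n}$, by comparison with the better of the two walks. Waiting for level $M$ and then moving to $s_0$ fails with probability at most $3^{-n}+2^{-M}$. Hence $g(s)=1$ and $\delta(s,n)=3^{-n}$.

Now fix any strategy, independent of $n$, whose winning probability tends to $1$. With positive probability, it moves to $s_0$ after some fixed finite history. So it fails with probability $\Omega(2^{-n})$, which is the wrong exponent.

Finally, add a loop of reward $0$ at $s$. The gap remains $3^{-n}$. If $s$ is then given an even color, the gap becomes $0$ for $n\ge1$, although neither $g$ nor the optimality equations change.

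## 9 Conclusion & Extensions

We have determined the leading term of the gap between the energy-parity value and its limit in finite SSGs. Although exact questions about the value are Positivity-hard, the exponent and the degree have short, efficiently checkable witnesses when rewards are in unary.

Theorem 2(1) remains true, apart from the stated bound on $p$, if parity is replaced by any $\omega$-regular objective. It suffices to take the product of the game with a deterministic parity automaton. We leave the following questions open.

- Can the constants $C_j$ be approximated effectively, and how fast does the $o(1)$ term vanish? Lemma 13 uses compactness and gives no rate.
- Can the NP oracle be removed, for instance with the recent methods for finite stochastic games in [3]?
- Which rates occur in concurrent games, or with several energy dimensions? Our proof relies on $y(z)$ being a rational function of one variable.
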